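\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{ON THE DETECTION OF HIDDEN REGIMES\\ IN THE OCCUPANCY PROBLEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines when the pattern of repeated letters in a regime switching sample of size $n$ reveals that the sample is not iid. The hidden regimes follow a fixed finite ergodic Markov chain with an invertible transition matrix. The alphabet consists of a fixed number of groups of $k$ equally likely letters, with $k\to\infty$, and the regimes do not all have the same distribution. The answer is governed by the occupancy probabilities of the regimes. We show that 1) if these first differ in their $J$th moment, then detection is possible if and only if $n/k^{2J/(2J+1)}\to\infty$, and 2) if they coincide, then detection has a sharp threshold of order $k$, which obeys an explicit spectral upper bound. For a symmetric model with two regimes the bound is exact, and it is also the threshold for learning to separate the regimes and for improving on memoryless prediction. With many regimes the bound need not be exact.
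\end{abstract}

\noindent\textbf{Keywords:} occupancy problem, regime switching, hidden Markov model, contiguity, sharp threshold.

{\small\tableofcontents}

\section{Introduction}

Let $\mathcal A$ be an alphabet and let $Z=(Z_t)_{t\ge1}$ be a random sequence of its letters. In the occupancy problem, the names of the letters play no role. What is recorded is the \emph{pattern} $\Pi_n$, the partition of $\{1,\dots,n\}$ in which $s$ and $t$ share a block when $Z_s=Z_t$. Two classical quantities are
\[
\phi_r=\#\{\mbox{blocks of $\Pi_n$ of size }r\}\quad\mbox{and}\quad \mathcal L_n=\sum_{t=1}^n\mathbf 1\{Z_t=Z_{n+1}\}.
\]
We call $\phi=(\phi_r)_{r\ge1}$ the \emph{profile} and the numbers $\prob\{\mathcal L_n=r\}$ the \emph{occupancy probabilities}.

\citet{GKP} took the study of these probabilities beyond independent and identically distributed (iid) samples, by letting a Markov chain switch between several alphabets. For regular variation of index $\alpha\in(0,1)$, the asymptotics in their Theorem 5.1 are exactly those of an iid sample from the stationary marginal. This raises a basic question. Can an observer who only knows which observations are equal tell that there are regimes at all, and how many observations does this take?

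We study this question when all letters are rare, and find a dichotomy. If the occupancy probabilities depend on the current regime, then a sample much smaller than the alphabet is enough, and the exact exponent is one of $2/3,4/5,6/7,\dots$. If they do not, then the regimes become detectable abruptly, at a sample size proportional to the size of the alphabet. For example, take two equally frequent regimes with correlation $\rho$, each uniform on its own half of the alphabet. The transition then occurs at
\begin{equation}\label{eq:intro}
n\sim\frac{1-\rho^2}{2\rho^2}\,|\mathcal A|.
\end{equation}

\subsection{Related Work}

For the iid occupancy problem, see \citet{Karlin} and \citet{GHP}. Patterns were studied in coding theory by \citet{OSZ} and, for hidden Markov sources, by \citet{DO}. Recent work on Markov samples has focused on estimating the missing mass \citep{PMT,Skorski}. On a fixed alphabet, the limits of learning a hidden Markov model close to the iid case are described by \citet{ANG}. That matching moments make label-invariant testing hard is an idea familiar from \citet{Valiant}.

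The closest work is \citet{HKKV}. They show, for an example with two hidden states, that distinguishing the source from a uniform iid one needs a sample size linear in the alphabet size. They also give learning algorithms of this order for well-conditioned low-rank models. Their results concern orders of magnitude. We find the order for every model in the class below, prove that the linear threshold is sharp, and compute it for two symmetric regimes.

The linear threshold is a relative of the Kesten--Stigum threshold for sparse stochastic block models, which was predicted by \citet{DKMZ} and established for two symmetric communities by \citet{MNS15,MNS18} and \citet{Massoulie}. We borrow several ideas from that literature:
\begin{itemize}
\item cycle counts \citep{MNS15} and robust reconstruction on trees \citep{KS,JM};
\item second moments restricted to small overlaps \citep{CEJKK}, and the link between recovery and testing \citep{MSS};
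\item validation on held-out data \citep{HS} and exhaustive search below the spectral bound \citep{BMNN,AS}.
\end{itemize}
Here the data form a single trajectory, both the times and the letters carry hidden labels, and the chain need not be reversible. We give direct proofs and use no theorem on block models.

\subsection{Hidden Regime Switching Model}\label{sec:model}

Let $X=(X_t)_{t\ge1}$ be a stationary Markov chain on a set $A$ of $q<\infty$ regimes, with transition matrix $Q$ and stationary distribution $\pi$. For $x\in A$, let $(p_{x,i})_{i\le d}$ be a probability vector, and set
\[
w_i=\sum_{x}\pi_xp_{x,i},\qquad \theta_i(x)=p_{x,i}/w_i .
\]
The following assumption is in force throughout.

\medskip\noindent\textbf{Assumption.} \emph{The matrix $Q$ is irreducible, aperiodic, and invertible. Every $w_i$ is positive, and the vectors $(p_{x,i})_{i\le d}$ are not all equal. These parameters do not depend on $k$.}\medskip

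The alphabet is $\mathcal A=\{1,\dots,d\}\times\{1,\dots,k\}$, and we call $i$ the \emph{type} of the letter $(i,u)$. Under $\prob$, and given $X$, the letters $Z_t=(I_t,U_t)$ are independent with distributions $P_{X_t}$, where
\[
P_x(i,u)=p_{x,i}/k .
\]
Under $\prob_0$ they are iid with the same marginal $\bar P(i,u)=w_i/k$. Under both measures, the $U_t$ are iid uniform and independent of the types.

When every type is emitted by only one regime, we say that the alphabets are \emph{disjoint}. This is the model of \citet{GKP} with the regime labels erased. It describes, for instance, a text in an undeciphered script that may alternate between languages. Shared letters allow for topics within one language, or for species whose abundance depends on an unrecorded state of the habitat.

A \emph{test} is a set $E_k$ of patterns, identified with the event $\{\Pi_n\in E_k\}$. It may depend on the parameters, but it sees neither the regimes nor the types.

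\begin{defi}
Let $n=n(k)$ and $k\to\infty$. The regimes are \emph{detectable} if there are tests with $\prob(E_k)\to1$ and $\prob_0(E_k)\to0$. The pattern is \emph{contiguous} if $\prob_0(E_k)\to0$ implies $\prob(E_k)\to0$ for all tests $E_k$.
\end{defi}

Contiguity rules out detection. Since $\Pi_n$ determines $\Pi_{n-1}$, detectability passes to larger samples and contiguity passes to smaller ones.

\subsection{Organization}

Section \ref{sec:prelim} introduces the occupancy probabilities of the regimes and shows that, for $n=O(k)$, the profile alone cannot detect them. Section \ref{sec:diff} treats regimes with different occupancy probabilities. Section \ref{sec:same} gives the sharp threshold in the remaining case, and Section \ref{sec:loc} discusses its location. Proofs are in Section \ref{sec:proofs}, and three standard estimates are recalled in the Appendix.

\subsection{Notation}

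We write $\Po(a,r)=e^{-a}a^r/r!$, and $\KL$ for relative entropy. Let $H\subset L^2(\pi)$ be the space of real functions on $A$ with mean zero. We view $H\otimes H$ as a subspace of $L^2(\pi\otimes\pi)$, and $\|\cdot\|$ is the $L^2$ norm. The reversed chain has matrix $\hat Q(x,y)=\pi_yQ(y,x)/\pi_x$. For $\ell\ge1$ we set $Q_\ell=Q^\ell$ and $Q_{-\ell}=\hat Q^\ell$, so that $Q_\ell^*=Q_{-\ell}$. The letters $c,C$ denote positive constants, which may depend on the model and on an upper bound for $n/k$. Limits are taken as $k\to\infty$, and all results also hold along subsequences.

\section{Preliminaries}\label{sec:prelim}

If $n/k\to\lambda$, then the number of occurrences of a given letter of type $i$ is asymptotically Poisson with mean $\lambda w_i$. Hence $\prob\{\mathcal L_n=r\mid X_{n+1}=x\}$ and $\prob\{\mathcal L_n=r\}$ converge to
\[
\mu_r(x)=\sum_ip_{x,i}\Po(\lambda w_i,r)\quad\mbox{and}\quad \mu_r=\sum_x\pi_x\mu_r(x).
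\]
Set $g_j(x)=\sum_ip_{x,i}w_i^j$. The distribution $(\mu_r(x))_{r\ge0}$ has $j$th factorial moment $\lambda^jg_j(x)$, and
\begin{equation}\label{eq:series}
\mu_r(x)=\sum_{s\ge0}\frac{(-1)^s\lambda^{r+s}}{r!\,s!}\,g_{r+s}(x).
\end{equation}

\begin{defi}
The \emph{order} of the model is $J=\inf\{j\ge1:g_j\mbox{ is not constant}\}$. The model is \emph{balanced} if $J=\infty$, that is, if $\mu_r(x)=\mu_r$ for all $r$ and $x$.
\end{defi}

The type of a letter seen $r\ge1$ times has the limiting distribution
\[
\gamma_r(i)=\frac{\Po(\lambda w_i,r)}{\sum_j\Po(\lambda w_j,r)} .
\]
It satisfies
\begin{equation}\label{eq:gamma}
p_{x,i}\Po(\lambda w_i,r)=\mu_r\,\gamma_{r+1}(i)\,\theta_i(x),\qquad\mbox{so that}\qquad \sum_i\gamma_{r+1}(i)\theta_i(x)=\frac{\mu_r(x)}{\mu_r}.
\end{equation}

We use the invertibility of $Q$ through the Cayley--Hamilton theorem, which makes the identity a linear combination of $Q,\dots,Q^q$. In particular, for every function $f$ on $A$,
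\begin{equation}\label{eq:CH}
c\Var_\pi f\le\Gamma(f):=\max_{1\le\ell\le q}\big|\Cov(f(X_1),f(X_{1+\ell}))\big|\le\Var_\pi f .
\end{equation}

Our first result shows that detection must use the order of the observations. It also shows that nothing is lost by testing against $\prob_0$ alone.

\begin{pro}\label{pro:profile}
Let $n\to\infty$ with $n=O(k)$.
\begin{itemize}
\item[(1)] If $E_k$ depends only on the profile and $\prob_0(E_k)\to0$, then $\prob(E_k)\to0$.
\item[(2)] If the regimes are detectable, then there are tests with $\prob(E_k)\to1$ whose probability tends to $0$ uniformly over all iid sources on all countable alphabets.
\end{itemize}
\end{pro}

\section{Regimes With Different Occupancy Probabilities}\label{sec:diff}

\begin{theo}\label{th:ladder}
Assume that $J<\infty$. The regimes are detectable if and only if
\[
n/k^{2J/(2J+1)}\to\infty .
\]
If this ratio is bounded, then the pattern is contiguous.
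\end{theo}

The exponent has a simple explanation. When $n=o(k)$, a fraction of order $(n/k)^J$ of the positions hold a letter that occurs $J+1$ times, and this fraction depends on the regime. The memory of the chain becomes visible when many pairs of such positions lie close together. The number of these pairs is of order $n(n/k)^{2J}$.

\begin{exm}
For disjoint alphabets, $g_j(x)=\pi_x^j\sum_ip_{x,i}^{j+1}$. Thus $J$ is the first $j$ for which the Hill diversities $(\sum_zP_x(z)^{j+1})^{-1/j}$ are not proportional to $\pi_x$. Every $J\ge1$ occurs with two equally frequent regimes. For the first probability vector, take the roots of a polynomial of degree $J+1$ with distinct positive roots that sum to one. For the second, take the roots after a small change of the constant term. By Newton's identities, the power sums first differ at exponent $J+1$.
\end{exm}

\section{Regimes With the Same Occupancy Probabilities}\label{sec:same}

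In this section the model is balanced. For $r\ge1$, define
\[
M_r(x,y)=\sum_i\gamma_{r+1}(i)\,\theta_i(x)\theta_i(y)\pi_y .
\]
By \eqref{eq:gamma}, this is a stochastic matrix. It leads from the regime at one occurrence of a letter seen $r+1$ times to the regime at another. It is self-adjoint and positive semidefinite on $L^2(\pi)$, and it preserves $H$. On $H\otimes H$, set
\begin{equation}\label{eq:MG}
\mathcal M=\sum_{r\ge1}r\mu_r\,M_r\otimes M_r,\qquad \mathcal G=\sum_{\ell\ne0}Q_\ell\otimes Q_\ell ,
\end{equation}
and let $\kappa(\lambda)$ be the spectral radius of $\mathcal M\mathcal G$. It measures how information is amplified when we jump to the other occurrences of a letter and then move forward or backward in time.

\begin{lem}\label{lem:kappa}
The function $\kappa$ is positive and continuous on $(0,\infty)$, and $\kappa(\lambda)/\lambda$ is non-decreasing. Hence there is a unique $\lambda_*\in(0,\infty)$ with $\kappa(\lambda_*)=1$.
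\end{lem}

\begin{exm}\label{ex:disjoint}
For disjoint alphabets, every $M_r$ is the identity. If, in addition, $Q$ is reversible and $\rho$ is the largest modulus of its eigenvalues on $H$, then
\[
\kappa(\lambda)=\frac{2\rho^2}{1-\rho^2}\,\lambda\sum_iw_i^2=\frac{2\rho^2}{1-\rho^2}\,\lim\esp\mathcal L_n .
\]
\end{exm}

Besides detection, we consider two other tasks. The first is to learn which letters go with which regimes. A \emph{selector} is a possibly randomized rule that, given only $\Pi_n$, chooses some of its blocks, and thus a set $S$ of observed letters. Its quality is the separation
\[
\Delta(S)=\max_{x,y\in A}|P_x(S)-P_y(S)| .
\]
The second task is prediction. Let $\mathcal K_n$ be the relative entropy of the law of $\Pi_n$ under $\prob$ with respect to its law under $\prob_0$. Suppose that at each step we predict whether the next letter is new and, if not, which earlier letter it repeats. By the chain rule, $\mathcal K_n$ is the total expected logarithmic loss saved by using $\prob$ rather than $\prob_0$.

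\begin{theo}\label{th:sharp}
For every balanced model there are integers $N_k$, with
\[
0<\liminf N_k/k\le\limsup N_k/k\le\lambda_*,
\]
such that the following holds for every $\e\in(0,1)$.
\begin{itemize}
\item[(1)] If $n\le(1-\e)N_k$, then the pattern is contiguous, $\mathcal K_n=o(k)$, and $\Delta(S)\to0$ in $\prob$-probability for every sequence of selectors.
\item[(2)] If $n\ge(1+\e)N_k$, then the regimes are detectable.
\end{itemize}
\end{theo}

Above the spectral bound, more can be said.

\begin{theo}\label{th:above}
Let the model be balanced and let $n\ge\lambda k$ for some fixed $\lambda>\lambda_*$. There is a $c>0$, depending on $\lambda$, such that the following holds for large $k$.
\begin{itemize}
\item[(1)] There are tests with $\prob(E_k)\to1$ and $\prob_0(E_k)\le e^{-ck}$. Moreover, $\mathcal K_n\ge ck$.
\item[(2)] There are selectors with $\prob\{\Delta(S)\ge c\}\to1$.
\item[(3)] For each fixed $\alpha>0$, there are tests computable in time polynomial in $k$ whose two error probabilities are eventually at most $\alpha$.
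\end{itemize}
\end{theo}

\section{Location of the Threshold}\label{sec:loc}

The \emph{symmetric model with two regimes} is defined as follows. Take $A=\{-1,1\}$ and $Q(x,y)=(1+\rho xy)/2$, where $0<|\rho|<1$. The types are pairs $(j,s)$ with $s=\pm1$, and
\[
p_{x,(j,s)}=v_j(1+\beta sx)/2 ,
\]
where $0<\beta\le1$ and $(v_j)$ is any finite probability vector with positive entries. This model is balanced, and $\beta$ is the total variation distance between $P_1$ and $P_{-1}$.

\begin{theo}\label{th:two}
In the symmetric model with two regimes,
\[
N_k\sim\lambda_*k=\frac{1-\rho^2}{2\rho^2\beta^4}\Big(\sum_{z\in\mathcal A}\bar P(z)^2\Big)^{-1}.
\]
\end{theo}

Together with Theorems \ref{th:sharp} and \ref{th:above}, this shows that detection, learning, and prediction have the same threshold in this model. It depends on the letter frequencies only through Simpson's index. The case $\beta=1$ consists of disjoint alphabets with a common distribution, as in Example 4.1 of \citet{GKP}. When that distribution is uniform, we obtain \eqref{eq:intro}.

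The spectral bound is not always exact.

\begin{pro}\label{pro:many}
Let $d=q\ge2^{10}$, $p_{x,i}=\mathbf 1\{i=x\}$, and $Q(x,y)=\frac15\mathbf 1\{x=y\}+\frac4{5q}$. Then $\lambda_*=12q$, while $\limsup N_k/k\le10q$.
\end{pro}

\begin{rem}
We do not prove that $N_k/k$ converges for every balanced model, and we make no claim at the threshold itself. The selectors of Theorem \ref{th:above} are not claimed to run in polynomial time. Our lower bounds use the assumption that the number of types is fixed.
\end{rem}

\section{Proofs}\label{sec:proofs}

In Sections \ref{sec:p2} and \ref{sec:p3}, we have $n\to\infty$, the ratio $\lambda=n/k$ is bounded, and $\mu_r$ and $\gamma_r$ are evaluated at this $\lambda$.

\subsection{Proofs for Section \ref{sec:prelim}}\label{sec:p2}

Distinct blocks must receive distinct letters, which makes the blocks dependent. We first remove this constraint at a bounded cost. A \emph{typing} $\iota$ of a partition $\Pi$ gives each block $b$ a type $\iota_b$. We write $\iota_t$ for the type of the block containing $t$, and set $\gamma(\iota)=\prod_b\gamma_{|b|}(\iota_b)$. A profile is \emph{$B$-typical} if
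\[
\sum_{r\ge1}e^r\,|\phi_r-n\mu_{r-1}/r|\le B\sqrt n .
\]

\begin{lem}\label{lem:ref}
There is a measure $\nu$ on the partitions of $\{1,\dots,n\}$, of total mass at most $C$, such that $\nu(\Pi)$ is positive and depends only on the profile of $\Pi$, and
\begin{itemize}
\item[(1)] $\prob\{\Pi_n=\Pi,\ I_t=\iota_t\mbox{ for }t\le n\mid X\}\le C\nu(\Pi)\gamma(\iota)\prod_t\theta_{\iota_t}(X_t)$;
\item[(2)] $\prob_0(E_k)\to0$ implies $\nu(E_k)\to0$;
\item[(3)] $\nu\{\phi\mbox{ is not $B$-typical}\}\le C/B$ and $\nu\{\phi_1<cn\}\le Ce^{-cn}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u_i=e^{-\lambda w_i}$ and let $m_i$ be the number of blocks of type $i$. The probability in (1) is
\[
k^{-n}\prod_i\frac{k!}{(k-m_i)!}\prod_tw_{\iota_t}\theta_{\iota_t}(X_t)=\chi(\iota)\,\nu(\Pi,\iota)\prod_t\theta_{\iota_t}(X_t),
\]
where both sides are zero if some $m_i>k$, and
\[
\chi(\iota)=\prod_i\frac{\Po(ku_i,k-m_i)}{\Po(k,k)},\qquad
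\nu(\Pi,\iota)=k^{-n}e^{\,n-\sum_ik(1-u_i)}\prod_bk\,u_{\iota_b}w_{\iota_b}^{|b|}.
\]
Here we used $\prod_iu_i^{-k}=e^n$. Under $\prob_0$, the same formula holds without the factors $\theta$. Set $\nu(\Pi)=\sum_\iota\nu(\Pi,\iota)$, so that $\nu(\Pi,\iota)=\nu(\Pi)\gamma(\iota)$. Stirling's formula gives $\chi\le C$, which proves (1).

Let $\phi_{i,r}$ count the blocks of type $i$ and size $r$. There are $n!/\prod_{i,r}(r!^{\phi_{i,r}}\phi_{i,r}!)$ typed partitions with these counts. Hence, for every set $\mathcal F$ of arrays,
\begin{equation}\label{eq:poisson}
\nu\{(\phi_{i,r})\in\mathcal F\}=\frac{\Pr\{\Phi\in\mathcal F,\ \sum_{i,r}r\Phi_{i,r}=n\}}{\Po(n,n)},
\end{equation}
where the $\Phi_{i,r}$, $r\ge1$, are independent Poisson variables with means $k\Po(\lambda w_i,r)$. Note that $\sum_i\esp\Phi_{i,r}=n\mu_{r-1}/r$ and $\Po(n,n)\ge c/\sqrt n$. The variable $\sum_i\Phi_{i,1}$ is Poisson with mean at least $ne^{-\lambda}$, which gives the second bound in (3).

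Write $\Phi=\Phi'+\Phi''$ with $\Phi'$ and $\Phi''$ iid Poisson arrays. Because of the terms with $r=1$, every value of $\sum r\Phi'_{i,r}$ has probability at most $C/\sqrt n$. By \eqref{eq:poisson}, the mass of $\nu$ is therefore at most $C$.

Next, put $|a|_*=\sum_{i,r}e^r|a_{i,r}|$. Since $\esp\Phi_{i,r}\le n\lambda^{r-1}/r!$, we have $\esp|\Phi'-\esp\Phi'|_*\le C\sqrt n$. If $|\Phi-\esp\Phi|_*>B\sqrt n$, then one of the two halves deviates from its mean by more than $B\sqrt n/2$. Apply Markov's inequality to that half and the bound $C/\sqrt n$ to the other. This yields
\[
\nu\{|(\phi_{i,r})-\esp\Phi|_*>B\sqrt n\}\le C/B,
\]
and completes (3). Outside this event, $|k-m_i-ku_i|\le CB\sqrt k$, so that $\chi\ge c_B>0$ for large $k$. Thus $\nu(E)\le\prob_0(E)/c_B+C/B$ for every $E$, and (2) follows.
\end{proof}

For a fixed partition $\Pi$, the \emph{block model} draws $\iota$ from $\gamma$ and then independent regimes $Y_t$ with $\Pr\{Y_t=x\mid\iota\}=\pi_x\theta_{\iota_t}(x)$. Different blocks are independent, and the density of $Y$ with respect to $\pi^{\otimes n}$ is
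\[
f_\Pi(x_1,\dots,x_n)=\sum_\iota\gamma(\iota)\prod_t\theta_{\iota_t}(x_t).
\]
By \eqref{eq:gamma}, on a block of size one each regime has probability at least $c$. We call a regime path \emph{$B$-typical} if its empirical distribution is within $B/\sqrt n$ of $\pi$ in each coordinate. By (A1) of the Appendix, $X$ fails to be $B$-typical with probability at most $C/B$.

\begin{proof}[Proof of Proposition \ref{pro:profile}]
Averaging $f_\Pi(X)$ over the partitions with a given profile is the same as averaging it over the rearrangements of $X$. The average is therefore the ratio of the probabilities that $Y$, and an iid sample from $\pi$, have the empirical distribution of $X$. By (A3), the denominator is at least $c_Bn^{-(q-1)/2}$ when $X$ is $B$-typical. If $\phi_1\ge cn$, the numerator is at most $Cn^{-(q-1)/2}$, as we see by conditioning on the larger blocks. The remaining profiles have exponentially small $\nu$-measure. Lemma \ref{lem:ref} now gives, uniformly over sets $\mathcal F$ of profiles,
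\begin{equation}\label{eq:profile}
\prob\{\phi\in\mathcal F\}\le C_B\,\nu\{\phi\in\mathcal F\}+C/B+o(1).
\end{equation}
Together with Lemma \ref{lem:ref}(2), this proves (1).

For (2), let $\prob(E_k)\to1$ and $\prob_0(E_k)\le\alpha_k^2$ with $0<\alpha_k\to0$. Remove from $E_k$ every profile for which $E_k$ contains more than a fraction $\alpha_k$ of the partitions. These profiles have $\prob_0$-probability at most $\alpha_k$, so their $\prob$-probability tends to $0$ by (1). Under any iid source, the pattern is uniform given its profile. Hence the reduced test has probability at most $\alpha_k$.
\end{proof}

\subsection{Proofs for Section \ref{sec:diff}}\label{sec:p3}

We begin with the second moment argument behind all of our lower bounds. Under $\prob$, draw a replica $(X',I')$ from the conditional law of $(X_t,I_t)_{t\le n}$ given $\Pi_n$, conditionally independently of the sample. Let $\omega$ be the empirical distribution of the pairs $(X_t,X_t')$, and define the \emph{overlap} $\delta$ by
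\[
\omega(x,y)=(1+\delta(x,y))\,\pi_x\pi_y .
\]
Let $\mathcal T_B$ be the event that $\phi$, $X$, and $X'$ are all $B$-typical. Since $X'$ has the law of $X$, Lemma \ref{lem:ref}(3) and \eqref{eq:profile} give
\[
\lim_{B\to\infty}\limsup_{k\to\infty}\prob(\mathcal T_B^c)=0.
\]
Let $R$ be the ratio $\prob\{\Pi_n=\Pi\}/\nu(\Pi)$ evaluated at $\Pi=\Pi_n$. For $s>0$ and every test $E$,
\begin{equation}\label{eq:R}
\prob\{R\le s\}\le Cs,\qquad \prob(E)\le s\,\nu(E)+\prob\{R>s\}.
\end{equation}
By the first inequality, $\esp[R;\mathcal E_k]\to0$ implies $\prob(\mathcal E_k)\to0$. By the second inequality and Lemma \ref{lem:ref}(2), the pattern is contiguous as soon as $R$ is tight under $\prob$.

Write $\prob_\otimes$ and $\esp_\otimes$ when $X$ and $X'$ are independent stationary chains. Applying Lemma \ref{lem:ref}(1) to the sample and to the replica gives, for any event $\mathcal E$ determined by $\Pi_n,X,I,X',I'$,
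\begin{equation}\label{eq:two}
\esp[R;\mathcal E]\le C\sum_{\Pi,\iota,\iota'}\nu(\Pi)\gamma(\iota)\gamma(\iota')\,\esp_\otimes\Big[\mathbf 1_{\mathcal E}\prod_t\theta_{\iota_t}(X_t)\theta_{\iota'_t}(X'_t)\Big].
\end{equation}
Let $Y,Y'$ be independent copies of the block model on one partition with profile $\phi$. Let $F_\phi(\omega)$ be the probability that the pairs $(Y_t,Y'_t)$ have empirical distribution $\omega$, and let $F_*(\omega)$ be the same probability for an iid sample from $\pi\otimes\pi$. Averaging over partitions, as in the previous proof, shows that for every set $\Omega$
\begin{equation}\label{eq:second}
\esp[R;\mathcal T_B,\ \omega\in\Omega]\le C\sup_{\phi\ B\text{-typical}}\esp_\otimes\Big[\frac{F_\phi(\omega)}{F_*(\omega)};\ \omega\in\Omega,\ X,X'\mbox{ are $B$-typical}\Big].
\end{equation}

For a function $h$ on $A^2$, let $\Lambda_r(h)$ be the logarithm of $\esp\exp\sum_{t\in b}h(Y_t,Y_t')$ for a block $b$ of size $r$. For $B$-typical $\phi$, large $k$, and $\|h\|_\infty\le1$, we claim that
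\begin{equation}\label{eq:tilt}
\frac{F_\phi(\omega)}{F_*(\omega)}\le C\exp\Big(n\KL(\omega\,|\,\pi\otimes\pi)-n\,\omega(h)+\sum_r\phi_r\Lambda_r(h)\Big).
\end{equation}
Indeed, $F_\phi(\omega)$ equals $\exp(-n\omega(h)+\sum_r\phi_r\Lambda_r(h))$ times the probability of $\omega$ under the law tilted by $\exp\sum_th(Y_t,Y'_t)$. Under this law the blocks remain independent. At least $cn$ of them have size one, and on these each pair of regimes has probability at least $c$. The two bounds in (A3) now give \eqref{eq:tilt}. If we bound the tilted probability by one instead, we get \eqref{eq:tilt} for all $h$, with $Cn^{q^2}$ in place of $C$.

\begin{lem}\label{lem:small}
There is a $\lambda_0>0$ such that the pattern is contiguous whenever $\lambda\le\lambda_0$ and either $J=\infty$ or $n\lambda^{2J}=O(1)$.
\end{lem}

\begin{proof}
Assume that $\lambda\le1$. Take $h=\log(1+\delta)$ in \eqref{eq:tilt}, passing to a limit if $\omega$ has zeros. The first two terms of the exponent cancel. Let $D=\|\delta\|_\infty$, and let $a_r$ be the mean of $\delta(Y_t,Y'_t)$ for $t$ in a block of size $r$. Then
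\[
\Lambda_r(h)=\log\esp\prod_{t\in b}\big(1+\delta(Y_t,Y_t')\big)\le ra_r+2r^2D^2\,\mathbf 1\{r\ge2\}.
\]
For $r=1$ or $rD\le1$, this follows by expanding the product. Otherwise it follows from $\Lambda_r(h)\le rD$ and $|a_r|\le D$.

Since $\delta$ has mean zero under $\pi\otimes\pi$, \eqref{eq:gamma} gives
\[
\mu_{r-1}|a_r|\le2D\sum_x\pi_x|\mu_{r-1}(x)-\mu_{r-1}|.
\]
By \eqref{eq:series}, $\sum_r|\mu_r(x)-\mu_r|\le C\lambda^J$, where we read $\lambda^\infty=0$. For a $B$-typical profile we also have $\sum_{r\ge2}r^2\phi_r\le2n\lambda+B\sqrt n$. Therefore
\[
\sum_r\phi_r\Lambda_r(h)\le C(n\lambda^J+B\sqrt n)D+(4n\lambda+2B\sqrt n)D^2\le C_B\sqrt n\,D+5\lambda_0nD^2
\]
for large $k$. The factor $n^{q^2}$ is needed only when $D>1/2$. By (A1), $\prob_\otimes\{D\ge s\}\le Ce^{-cns^2}$. Thus, if $5\lambda_0<c/2$, then \eqref{eq:second} shows that $\esp[R;\mathcal T_B]$ is bounded for each $B$. Hence $R$ is tight.
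\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ladder}]
If the ratio is bounded, then so is $n\lambda^{2J}$, and $\lambda\to0$. After increasing $n$ if needed so that $n\to\infty$, Lemma \ref{lem:small} gives contiguity. Applied along subsequences, this also proves the ``only if'' part.

For the converse, we may discard observations so that $\lambda\to0$ while $n\lambda^{2J}\to\infty$. By \eqref{eq:CH}, there is an $\ell\ge1$ with $\Cov(g_J(X_1),g_J(X_{1+\ell}))\ne0$. Cut the sample into consecutive segments numbered $0,\dots,2J$, each of length $m=\lfloor n/(2J+1)\rfloor$, and set $a=m/k$. Let $V_s(z)$ count the letter $z$ in segment $s$. The statistic
\[
T=\sum_{t=1}^{m-\ell}T_t,\qquad T_t=\prod_{s=1}^JV_s(Z_t)\prod_{s=J+1}^{2J}V_s(Z_{t+\ell}),
\]
is a function of the pattern.

Condition on all the types and on segment $0$. The other segments are then independent. The mean of $V_s(z)$ is at most $a$ and depends on $z$ only through its type $i$. By the ergodic theorem, it is $a(w_i+o(1))$ in probability. So the conditional mean of $T$ depends only on the types, and after division by $ma^{2J}$ it converges in probability to the expectation of $w_{I_1}^Jw_{I_{1+\ell}}^J$. This expectation is $\esp[g_J(X_1)g_J(X_{1+\ell})]$ under $\prob$ and $(\sum_x\pi_xg_J(x))^2$ under $\prob_0$. The two values differ.

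Under the same conditioning, $\Cov(V_s(z),V_s(z'))\le a\mathbf 1\{z=z'\}$. Writing $\xi=\mathbf 1\{Z_t=Z_{t'}\}$ and $\xi'=\mathbf 1\{Z_{t+\ell}=Z_{t'+\ell}\}$, we get
\[
\Cov(T_t,T_{t'})\le C\big(a^{3J}(\xi+\xi')+a^{2J}\xi\xi'\big).
\]
For $t\ne t'$, the variables $\xi$ and $\xi'$ have mean at most $1/k$, and $\xi\xi'$ has mean at most $1/k^2$. Summing over $t$ and $t'$, the expected conditional variance of $T$ is at most $Cma^{2J}$. Since $ma^{2J}\to\infty$, the ratio $T/(ma^{2J})$ converges in probability to different constants under $\prob$ and $\prob_0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:same}}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
Continuity is clear. As $\mathcal M$ is positive semidefinite and $\mathcal G$ is self-adjoint, $\mathcal M\mathcal G$ has the same real eigenvalues as $\mathcal M^{1/2}\mathcal G\mathcal M^{1/2}$. Thus $\kappa=\lim_m(\tr(\mathcal M\mathcal G)^{2m})^{1/2m}$.

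On $H$, we have $M_r=\sum_i\gamma_{r+1}(i)\Theta_i$, where $\Theta_if=\langle\theta_i-1,f\rangle(\theta_i-1)$. Hence $\tr_HM_1>0$. By the Cayley--Hamilton theorem, $\tr_H(M_1Q^\ell)\ne0$ for some $1\le\ell\le q$. It follows that
\[
\tr(\mathcal M\mathcal G)=\sum_{r,\ell}r\mu_r\big(\tr_H(M_rQ_\ell)\big)^2>0,
\]
so $\kappa>0$.

Now let $I$ be a type drawn with probability proportional to $w_i^2$, and let $V$ be Poisson with mean $\lambda w_I$. The identity
\begin{equation}\label{eq:bias}
r\mu_r\gamma_{r+1}(i)=\lambda w_i^2\,\Po(\lambda w_i,r-1)
\end{equation}
gives $\mathcal M/\lambda=(\sum_iw_i^2)\,\esp[M\otimes M]$, where $M=\esp[\Theta_I\mid V]$. Decreasing $\lambda$ replaces $V$ by a binomial thinning $V'$, and $M$ by $M'=\esp[M\mid V']$. Moreover,
\[
\esp[M\otimes M]=\esp[M'\otimes M']+\esp[(M-M')\otimes(M-M')].
\]
Insert this into $\tr(\mathcal M\mathcal G)^{2m}$ and expand. Every term is an average of squares of traces, so dropping the terms that involve $M-M'$ can only decrease the result. Hence $\kappa(\lambda)/\lambda$ is non-decreasing.
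\end{proof}

For $w\in\{w_1,\dots,w_d\}$, let $\mathcal A_w$ be the set of letters whose type $i$ has $w_i=w$. Put
\[
\Delta^*(S)=\max_w\Delta(S\cap\mathcal A_w),
\]
so that $\Delta\le d\Delta^*$ and $\Delta^*\le1$. A \emph{list rule} assigns to each pattern a list of collections of blocks, and hence a list $\mathcal S$ of sets of letters. The next lemma turns a list that sometimes contains a useful set into a reliable test.

\begin{lem}\label{lem:list}
For every $\e>0$ there is a $c_\e>0$ with the following property. Let $n=O(k)$ and $\sigma=\sigma_k\in[1/\log k,1]$. Suppose that a list rule based on $\Pi_n$ satisfies
\[
|\mathcal S|\le\exp(c_\e\sigma^4k)\quad\mbox{and}\quad\esp\max_{S\in\mathcal S}\Delta^*(S)\ge\sigma .
\]
Then, with $n+2\lfloor\e k\rfloor$ observations and for large $k$, there are tests with $\prob(E_k)\to1$ and $\prob_0(E_k)\le\exp(-c_\e\sigma^4k)$, and there are selectors with $\prob\{\Delta(S)\ge c_\e\sigma\}\to1$.
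\end{lem}

\begin{proof}
Set $m=\lfloor\e k\rfloor$. Constants in this proof may depend on $\e$.

\emph{Step 1: making success likely.} We use the blowing-up argument, see \citet{Marton}. Let $G\subset\mathcal A^n$ be the set of samples whose list contains a set with $\Delta^*\ge\sigma/2$. Then $\prob(G)\ge\sigma/2$. By (A1), applied to the Hamming distance from $G$, with probability tending to one the sample differs from some $z\in G$ in at most $k^{2/3}$ positions.

We enlarge the list as follows. Consider every set $W$ of at most $k^{2/3}$ positions and every partition that agrees with $\Pi_n$ outside $W$. Apply the rule to this partition. For each collection of blocks that it returns, record the observed letters at the positions of these blocks outside $W$. This multiplies the bound on the length of the list by at most $\exp(Ck^{2/3}\log k)=\exp(o(\sigma^4k))$. One of the recorded sets is the good set of $z$ with at most $k^{2/3}$ letters removed. Thus, with probability tending to one, the new list contains a set with $\Delta^*\ge\sigma/3$.

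\emph{Step 2: passing from $\Delta^*$ to $\Delta$.} Replace each listed set $S$ by $S_0,\dots,S_{d-1}$, where $S_r$ consists of the letters of $S$ that occur exactly $r$ times among the next $m$ observations. Condition on the process up to time $n$, and let $S$ be the good set from Step 1. Given the types, the new count of a letter of type $i$ is binomial, with success probability $1/k$ and a number of trials whose mean distance from $\e kw_i$ is $O(\sqrt k)$. This determines the mean of $P_x(S_r)$, and (A1) controls its fluctuations. We obtain
\[
P_x(S_r)=\sum_w\Po(\e w,r)\,P_x(S\cap\mathcal A_w)+O_{\prob}(k^{-1/2}).
\]
The matrix $(\Po(\e w,r))_{r<d,\,w}$ is a rescaled Vandermonde matrix, so it is injective. Hence, with probability tending to one, $\Delta(S_r)\ge c\sigma$ for some $r$.

\emph{Step 3: validation.} For a set $S$ in the final list, write $\Gamma(S)$ for the value of $\Gamma$ at the function $x\mapsto P_x(S)$. By \eqref{eq:CH}, we always have $\Gamma(S)\le\Delta(S)^2$, and there is a $c_1>0$ such that some listed set has $\Gamma(S)\ge4c_1\sigma^2$ with probability tending to one.

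Let $\hat\Gamma(S)$ be the largest absolute empirical autocovariance, at lags $1,\dots,q$, of the sequence $\mathbf 1\{Z_t\in S\}$ over the last $m$ observations. It is a function of the pattern. Under $\prob$, the stationary autocovariances of this sequence at positive lags are those of $P_{X_t}(S)$. Under $\prob_0$ they vanish. Conditioning on the earlier observations changes the means of the empirical averages by $O(1/m)$. By (A1), both
\[
\prob\{|\hat\Gamma(S)-\Gamma(S)|>c_1\sigma^2\}\quad\mbox{and}\quad\prob_0\{\hat\Gamma(S)>c_1\sigma^2\}
\]
are at most $Ce^{-c\sigma^4k}$, conditionally on the earlier observations. Choose $c_\e$ small and take a union bound over the list. The required test is $\{\max_S\hat\Gamma(S)>c_1\sigma^2\}$. A maximizer of $\hat\Gamma$ has $\Gamma\ge2c_1\sigma^2$ with probability tending to one, so it is the required selector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:above}]
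Decrease $\lambda$ slightly, keeping $\lambda>\lambda_*$, and take $n=\lfloor\lambda k\rfloor$. We then have $2\lfloor\e k\rfloor$ further observations in reserve, for some $\e>0$. Restrict the sums in \eqref{eq:MG} to $r\le L$ and $|\ell|\le L$, and call the results $\mathcal M_L$ and $\mathcal G_L$. Fix $L$ so large that the spectral radius $\kappa_L$ of $\mathcal M_L\mathcal G_L$ exceeds one.

\emph{Parts (1) and (2).} Suppose for the moment that the regime at each position is revealed independently with probability $\zeta>0$. We construct a set whose expected separation is bounded below independently of $\zeta$. Afterwards, we guess the revealed information.

Draw a letter $Z^*$ from $P_x$, independently of the sample, and regard it as a root with regime $x$. If it has $r\le L$ occurrences in the sample, then its children are the $2Lr$ positions at offsets $\ell=\pm1,\dots,\pm L$ from these occurrences. If $r>L$, it has no children. Continue from each child, using the \emph{other} occurrences of its letter, for a fixed number $m\ge1$ of generations.

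We first identify the limit of this exploration. It searches for boundedly many letters. Given $X$ and the earlier steps, the unexplored positions carry independent letters, and the next letter searched for, of type $i$ say, occupies position $t$ with probability $(1+O(1/k))p_{X_t,i}/k$. By Poisson approximation and the ergodic theorem, its number of occurrences is asymptotically Poisson with mean $\lambda w_i$. The regimes in the windows around these occurrences are asymptotically independent copies of a stationary window, reweighted by $\theta_i$ at the center. The probability that two windows meet, that a window leaves the sample, or that two explored letters coincide tends to zero.

Hence the exploration converges in total variation to a random tree. By \eqref{eq:gamma} and balance, it has the following properties.
\begin{itemize}
\item The count $r$ of a node has distribution $(\mu_r)$, whatever its regime.
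\item Given the regime $x$ and the count $r$ of a node, a child at offset $\ell$ has regime distributed as $M_rQ_\ell(x,\cdot)$.
\item Given the regimes of the children, their subtrees are independent copies of the tree started from these regimes.
\end{itemize}

Identify $H\otimes H$ with the operators on $H$. Then $\mathcal M_L\mathcal G_L$ becomes the map
\[
\Psi(\Xi)=\sum_{r\le L}\ \sum_{0<|\ell|\le L}r\mu_r\,(M_rQ_\ell)\,\Xi\,(M_rQ_\ell)^* .
\]
A linear map that preserves positive semidefinite complex matrices has its spectral radius as an eigenvalue, with a positive semidefinite eigenvector \citep{EH}. Taking real parts, there is a real $\Xi\ne0$ with $\Psi(\Xi)=\kappa_L\Xi$.

Let $e_x\in H$ be defined by $\langle e_x,f\rangle=f(x)$ for $f\in H$. Give a node of generation $m$ with regime $y$ the value $T_0=\zeta^{-1}\Xi e_y$ if its regime is revealed, and $T_0=0$ otherwise. Moving towards the root, give a node with count $r$ the value
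\[
T_j=\kappa_L^{-1}\sum_{\text{children}}M_rQ_\ell\,T_{j-1}(\text{child}),
\]
where $\ell$ is the offset of the child. Given $x$ and $r$, the vector $e_y$ of a child has mean $(M_rQ_\ell)^*e_x$. By induction,
\[
\esp[T_j\mid x]=\kappa_L^{-1}\Psi(\Xi)e_x=\Xi e_x .
\]
Let $\Sigma_j=\sum_x\pi_x\Cov(T_j\mid x)$. If the regime of a node has law $\pi$, then so does that of each child, given $r$. Conditioning on $r$ and on the regimes of the children therefore gives
\[
\Sigma_j=\kappa_L^{-2}\Psi(\Sigma_{j-1})+\Sigma_*,
\]
where $\Sigma_*$ depends on neither $j$ nor $\zeta$. The map $\kappa_L^{-2}\Psi$ has spectral radius $1/\kappa_L<1$, so $\Sigma_j$ converges to a limit that does not depend on $\zeta$. Thus there is a $K$, independent of $\zeta$, with $\esp[\|T_m\|^2\mid x]\le K$ for all $x$ once $m=m(\zeta)$ is large.

The vectors $e_x$ span $H$ and satisfy $\sum_x\pi_xe_x=0$. Hence $\Xi e_x\ne\Xi e_y$ for some $x,y$. By the Cauchy--Schwarz inequality, the laws of $T_m$ started from $x$ and from $y$ are at total variation distance at least
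\[
\sigma_0=\|\Xi e_x-\Xi e_y\|^2/(4K).
\]
Choose a set $O\subset H$ that attains the distance. By taking complements, we may assume that $0\notin O$.

Now run the same recursion in the sample, from each letter $z$, omitting positions outside $\{1,\dots,n\}$. Let $S$ be the set of letters whose value lies in $O$. Unseen letters have value $0$, so $S$ is a collection of blocks, determined by the pattern and the revealed regimes. Since $\esp P_x(S)$ is the probability that $Z^*\in S$, convergence to the tree gives
\[
\esp\Delta(S)\ge|\esp P_x(S)-\esp P_y(S)|\ge\sigma_0-o(1).
\]

List the sets $S$ obtained from all choices of at most $2\zeta n$ positions and of regimes at these positions. With probability tending to one, the true choice is among them. Therefore $\esp\max_{\mathcal S}\Delta^*\ge\sigma:=\sigma_0/(2d)$ for large $k$. The list has at most $\sum_{s\le2\zeta n}\binom nsq^s$ members. As $\sigma$ does not depend on $\zeta$, we can fix $\zeta$ so small that this is at most $\exp(c_\e\sigma^4k)$. Lemma \ref{lem:list} gives the tests and the selectors. Finally, by data processing,
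\[
\mathcal K_n\ge\prob(E_k)\log(1/\prob_0(E_k))-\log2\ge ck .
\]

\emph{Part (3).} Fix an even $m$. For a word $u=(r_1,\ell_1,\dots,r_m,\ell_m)$ with $1\le r_j,|\ell_j|\le L$, set
\[
a_u=\prod_jr_j\mu_{r_j},\qquad \tau_u=\tr_H(M_{r_1}Q_{\ell_1}\cdots M_{r_m}Q_{\ell_m}),
\]
so that $|\tau_u|\le q-1$. A \emph{circuit} with word $u$ is a sequence of distinct positions $s_1,t_1,\dots,s_m,t_m$ with two properties. First, $s_{j+1}=t_j+\ell_j$, with indices modulo $m$. Second, $Z_{s_j}=Z_{t_j}$, these $m$ letters are distinct, and the $j$th occurs exactly $r_j+1$ times. Let $W$ be the sum of $\tau_u$ over all circuits. It can be computed in polynomial time.

Condition on the types. A sequence with the first property is a circuit with probability
\[
(1+o(1))\,k^{-m}\prod_j\mathbf 1\{I_{s_j}=I_{t_j}\}\Po(\lambda w_{I_{t_j}},r_j-1).
\]
Sum over $t_1,\dots,t_m$. Use the ergodic theorem, \eqref{eq:bias}, and the fact that the types $i,i'$ appear at lag $\ell$ with frequency $w_iw_{i'}\langle\theta_i,Q_\ell\theta_{i'}\rangle$ under $\prob$ and $w_iw_{i'}$ under $\prob_0$. The conditional mean number of circuits with word $u$ then converges in probability to $a_u(1+\tau_u)$ under $\prob$ and to $a_u$ under $\prob_0$. The limiting means of $W$ differ by
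\[
D_m=\sum_ua_u\tau_u^2=\tr(\mathcal M_L\mathcal G_L)^m\ge\kappa_L^m .
\]

For the second moment, we distinguish three kinds of pairs of circuits. Pairs with no common letter contribute the square of the mean, up to $o(1)$, by the same computation. Next, each circuit has $2m$ rotations and reflections, all with the same $\tau_u$. These pairs contribute at most $2mqD_m+o(1)$.

For any other pair, group the positions into clusters joined by the time steps of the two circuits. Form the bipartite multigraph on the clusters and the letters, with one edge for each position. It is connected and has at least two independent cycles. Hence, if there are $v_1$ clusters, $v_2$ letters, and $v_3$ positions, then $v_3\ge v_1+v_2+1$. The expected number of such configurations is $O(n^{v_1}k^{v_2-v_3})=O(1/k)$.

By Chebyshev's inequality, comparing $W$ with the midpoint of its two limiting means gives error probabilities at most $8mq/D_m+o(1)$. This is below $\alpha$ when $m$ is large.
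\end{proof}

To prove Theorem \ref{th:sharp}, we need two more lemmas. They use the replica of Section \ref{sec:p3}.

\begin{lem}\label{lem:local}
Let the model be balanced and $n/k\to\lambda\in(0,\lambda_*)$. If $\delta\to0$ in $\prob$-probability, then the pattern is contiguous.
\end{lem}

\begin{proof}
Let $\delta_0$ be the projection of $\delta$ onto $H\otimes H$. The difference $\delta-\delta_0$ is determined by the marginals of $\omega$, so $\|\delta-\delta_0\|\le CB/\sqrt n$ when $X$ and $X'$ are $B$-typical. It suffices to find an $\eta>0$ such that $\esp[R;\mathcal T_B,\|\delta_0\|\le\eta]$ is bounded for each $B$, since $R$ is then tight.

By balance, each pair $(Y_t,Y'_t)$ of the block model has law $\pi\otimes\pi$. For $h\in H\otimes H$, Taylor's formula gives
\[
\Lambda_r(h)\le\frac r2\|h\|^2+\frac{r(r-1)}2\langle h,(M_{r-1}\otimes M_{r-1})h\rangle+Cr^3\|h\|^3,
\]
where the middle term is absent for $r=1$. Hence, uniformly over $B$-typical profiles,
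\[
\frac1n\sum_r\phi_r\Lambda_r(h)\le\frac12\langle h,(\Id+\mathcal M)h\rangle+o(1)\|h\|^2+C\|h\|^3 .
\]
Also, $\KL(\omega\,|\,\pi\otimes\pi)\le\frac12\|\delta\|^2+C\|\delta\|^3$. Take $h=(\Id+\mathcal M)^{-1}\delta_0$ in \eqref{eq:tilt}, and set $\mathcal N=\mathcal M(\Id+\mathcal M)^{-1}$. For any $\e>0$, if $\eta$ is small enough and $k$ is large, we get on $\{\|\delta_0\|\le\eta\}$ that
\begin{equation}\label{eq:gauss}
\frac{F_\phi(\omega)}{F_*(\omega)}\le C_B\exp\Big(\frac n2\|V\delta_0\|^2\Big),\qquad V=(\mathcal N+\e\,\Id)^{1/2}.
\end{equation}

Since $\kappa(\lambda)<1$, all eigenvalues of
\[
\mathcal N^{1/2}(\Id+\mathcal G)\mathcal N^{1/2}=(\Id+\mathcal M)^{-1/2}\big(\mathcal M+\mathcal M^{1/2}\mathcal G\mathcal M^{1/2}\big)(\Id+\mathcal M)^{-1/2}
\]
are less than one. Fix $\e$ so that the largest eigenvalue $v$ of $V(\Id+\mathcal G)V$ is also less than one. For a unit vector $f\in H\otimes H$, we have
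\[
n\langle f,V\delta_0\rangle=\sum_t(Vf)(X_t,X_t').
\]
Under $\prob_\otimes$, this sum has asymptotic variance $\langle Vf,(\Id+\mathcal G)Vf\rangle\le v$ per step. Apply (A2) to each $f$ in a sufficiently fine finite net of the unit sphere. This gives $v'<1$ and $s_0>0$ with
\[
\prob_\otimes\{\|V\delta_0\|\ge s\}\le Ce^{-ns^2/(2v')},\qquad 0\le s\le s_0 .
\]
Choose $\eta$ so small that $\|\delta_0\|\le\eta$ implies $\|V\delta_0\|\le s_0$. By \eqref{eq:second} and \eqref{eq:gauss},
\[
\esp[R;\mathcal T_B,\|\delta_0\|\le\eta]\le C_B\Big(1+\int_0^{s_0}ns\,e^{ns^2/2}e^{-ns^2/(2v')}\,\mathrm ds\Big),
\]
which is bounded.
\end{proof}

Let $\mathcal D_k(n)$ be the supremum of $\esp\Delta^*(S)$ over the selectors based on $\Pi_n$. It is non-decreasing in $n$, and it is attained by a deterministic selector.

\begin{lem}\label{lem:overlap}
If $n/k\to\lambda\in(0,\infty)$ and $\mathcal D_k(n)\to0$, then $\delta\to0$ in $\prob$-probability.
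\end{lem}

\begin{proof}
We first consider the overlap of the types,
\begin{align*}
\bar\delta(x,y)&=\frac1n\sum_t\theta_{I_t}(x)\theta_{I'_t}(y)-1\\
&=\frac1n\sum_t(\theta_{I_t}(x)-1)\theta_{I_t'}(y)+\frac1n\sum_t(\theta_{I'_t}(y)-1).
\end{align*}
The last term tends to zero by the ergodic theorem, because $I'$ has the law of $I$.

For the other term, let $S_{r,j}$ be the set of letters that occur $r$ times and receive type $j$ in the replica. This is a randomized selector, so $\esp\Delta^*(S_{r,j})\le\mathcal D_k(n)$. For any set $S$,
\[
\Big|\frac1k\sum_{(i,u)\in S}(\theta_i(x)-1)\Big|=\Big|\sum_w\frac{P_x(S\cap\mathcal A_w)-\bar P(S\cap\mathcal A_w)}w\Big|\le C\Delta^*(S).
\]
Thus, for fixed $r_0$, the blocks of size at most $r_0$ contribute $o(1)$ in mean. Each position shares its letter with at most $n/k$ other positions on average, so the larger blocks contribute at most $C/r_0$ in mean. Hence $\bar\delta\to0$ in probability.

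Now fix $\eta>0$ and let $\mathcal E=\{\|\bar\delta\|_\infty\le\zeta,\ \|\delta\|_\infty\ge\eta\}$. In \eqref{eq:two}, the weights and $\bar\delta$ are invariant under permutations of the positions. We may therefore replace the product by its average over all rearrangements of the pairs $(X_t,X'_t)$. This average is an expectation for an iid sample from $\omega$, conditioned to have empirical distribution $\omega$. By (A3) and the inequality of arithmetic and geometric means, it is at most
\[
Cn^{q^2}\prod_t\omega(\theta_{\iota_t}\otimes\theta_{\iota_t'})\le Cn^{q^2}\big(1+\omega(\bar\delta)\big)^n\le Cn^{q^2}e^{\zeta n}.
\]
By (A1), $\esp[R;\mathcal E]\le Cn^{q^2}e^{\zeta n-c\eta^2n}$, which tends to zero for small $\zeta$. Then $\prob(\mathcal E)\to0$ by \eqref{eq:R}. Since $\bar\delta\to0$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Define
\[
N_k=\min\{n:\mathcal D_k(n)\ge1/\log k\}.
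\]
By Theorem \ref{th:above}(2), this is finite for large $k$ and $\limsup N_k/k\le\lambda_*$. By Lemma \ref{lem:list}, with a list of length one, the regimes are detectable from $N_k+2\lfloor\e k\rfloor$ observations, for every $\e>0$. Comparing with Lemma \ref{lem:small} gives $\liminf N_k/k\ge\lambda_0$. These two facts prove (2).

For (1), we may take $n=\lfloor(1-\e)N_k\rfloor$. Then $\mathcal D_k(n)\to0$, which gives the claim about selectors. Every subsequence has a further subsequence along which $n/k$ converges to a point of $(0,\lambda_*)$. Lemmas \ref{lem:overlap} and \ref{lem:local} give contiguity along it, and hence along the whole sequence. Finally, the likelihood ratio of $\Pi_n$ is at most $(\max_{i,x}\theta_i(x))^n$, and by contiguity it is tight under $\prob$. The expectation of its logarithm is therefore $o(n)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:loc}}

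\begin{proof}[Proof of Theorem \ref{th:two}]
The space $H$ is one-dimensional. On it, $M_r$ acts as $\beta^2$ and $Q_\ell$ acts as $\rho^{|\ell|}$. Hence
\[
\mathcal M=\beta^4\lambda\sum_iw_i^2,\qquad\mathcal G=\frac{2\rho^2}{1-\rho^2}.
\]
Since $\sum_z\bar P(z)^2=\sum_iw_i^2/k$, this gives the formula for $\lambda_*$.

Let $n/k\to\lambda\in(0,\lambda_*)$. By Theorem \ref{th:sharp}, it is enough to prove contiguity. By Lemma \ref{lem:local}, it is enough to prove that $u=\frac1n\sum_tX_tX_t'$ tends to zero in probability, because the marginals of $\omega$ converge to $\pi$. Let
\[
\mathcal I(u)=\sup_s\{su-\log\cosh s\}=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u).
\]
We bound each of the three ingredients of \eqref{eq:second} in terms of $\mathcal I$.

\emph{The iid sample.} If $X$ and $X'$ are $B$-typical, then $\omega(x,y)=(1+uxy)/4+o(1)$. By (A3), uniformly in $u$,
\begin{equation}\label{eq:b1}
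1/F_*(\omega)\le e^{n\mathcal I(u)+o(n)}.
\end{equation}

\emph{The blocks.} In a block of size $r$, the products $Y_tY_t'$ are conditionally iid given a fair sign, with mean $\pm\beta^2$. Tilt their law by $\exp(s\sum_t Y_tY'_t)$, where $s\ge0$. Summing out $r-1$ of the products and then the sign, we find that the remaining product has mean
\[
\tanh\big(s+\psi((r-1)\psi(s))\big),\qquad\mbox{where }\psi(s)=\artanh(\beta^2\tanh s).
\]
The concavity of $\tanh$ gives $\psi(s)\le\beta^2s$, so this mean is at most $\tanh((1+(r-1)\beta^4)s)$. Apply Jensen's inequality with the weights $r\phi_r/n$. For $h_s(x,y)=sxy$, we get
\[
\frac{\mathrm d}{\mathrm ds}\,\frac1n\sum_r\phi_r\Lambda_r(h_s)\le\tanh(bs),\qquad b=1+\frac{\beta^4}n\sum_rr(r-1)\phi_r .
\]
Thus $\sum_r\phi_r\Lambda_r(h_s)\le(n/b)\log\cosh(bs)$, and by symmetry this holds for all real $s$. Chernoff's bound gives
\begin{equation}\label{eq:b2}
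F_\phi(\omega)\le e^{-n\mathcal I(u)/b}.
\end{equation}
On $B$-typical profiles, $b=1+\mathcal M+o(1)$.

\emph{The chain.} Under $\prob_\otimes$, the products $X_tX'_t$ form a symmetric two-state chain with correlation $\rho^2$. Set $a=(1-\rho^2)/(1+\rho^2)=1/(1+\mathcal G)$. The symmetrized transfer matrix has largest eigenvalue
\[
\varrho(s)=\frac{1+\rho^2}2\Big(\cosh s+\sqrt{\sinh^2s+a^2}\Big),
\]
and $\esp_\otimes e^{snu}\le\varrho(s)^{n-1}\cosh s$. For $s\ge0$, convexity gives $\sinh s\le a\sinh(s/a)$, and hence
\[
(\log\varrho)'(s)=\frac{\sinh s}{\sqrt{\sinh^2s+a^2}}\le\tanh(s/a).
\]
So $\log\varrho(s)$ is at most $a\log\cosh(s/a)$, and by convexity so is $\log\cosh s$. By Chernoff's bound, for each possible value $u_0$,
\begin{equation}\label{eq:b3}
\prob_\otimes\{u=u_0\}\le e^{-na\mathcal I(u_0)}.
\end{equation}

There are at most $n+1$ possible values. Inserting \eqref{eq:b1}--\eqref{eq:b3} into \eqref{eq:second}, we obtain, for every $\eta\in(0,1)$,
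\[
\esp[R;\mathcal T_B,|u|>\eta]\le\sup_{\eta<|u_0|\le1}\exp\Big(-n\Big(\frac1{1+\mathcal M}+\frac1{1+\mathcal G}-1\Big)\mathcal I(u_0)+o(n)\Big).
\]
The coefficient in the inner parentheses equals $(1-\mathcal M\mathcal G)/((1+\mathcal M)(1+\mathcal G))$, which is positive because $\kappa(\lambda)<1$. So the expectation tends to zero. By \eqref{eq:R}, and letting $B\to\infty$, we conclude that $u\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:many}]
The model is balanced, and Example \ref{ex:disjoint} with $\rho=1/5$ gives $\kappa(\lambda)=\lambda/(12q)$. For each map $f:\mathcal A\to A$ that takes every value $k$ times, set
\[
W_f=\prod_{t<n}q\,Q(f(Z_t),f(Z_{t+1})).
\]
The maximum of the $W_f$ is a function of the pattern. Under $\prob_0$ each $W_f$ has mean one, so the maximum has mean at most $q^{qk}$.

Under $\prob$, let $f$ be the type. Each row of $Q$ has entropy at most $\log2+\frac45\log q$. By the ergodic theorem, $\frac1n\log W_f$ converges to a limit that is at least $\frac15\log q-\log2\ge\frac1{10}\log q$. If $n=\lceil10(1+2\e)qk\rceil$, then the test $\{\max_fW_f\ge q^{(1+\e)qk}\}$ therefore detects the regimes. Theorem \ref{th:sharp}(1) now gives $\limsup N_k/k\le10q$.
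\end{proof}

\appendix
\section{Standard estimates}

\noindent\textbf{(A1)} Consider the chain $(X_t,Z_t)$ with any initial distribution, an iid sequence, or a pair of independent regime chains. If a function $F$ of $n$ consecutive steps changes by at most one when a single step is changed, then
\[
\Pr\{|F-\esp F|\ge s\}\le2e^{-cs^2/n},
\]
where $c$ depends only on the mixing time of $Q$. See Corollary 2.10 in \citet{Paulin}, which builds on \citet{Marton}.

\medskip\noindent\textbf{(A2)} Let $(V_t)$ be a finite, stationary, irreducible, and aperiodic Markov chain. Let $f$ be a centered function with asymptotic variance $v$. For every $v'>v$ there are $C,s_0>0$ with
\[
\Pr\Big\{\frac1n\sum_{t\le n}f(V_t)\ge s\Big\}\le Ce^{-ns^2/(2v')},\qquad0\le s\le s_0 .
\]
Indeed, for $|a|\le1$ we have $\esp\exp(a\sum_tf(V_t))\le C\varrho(a)^n$, where $\varrho(a)$ is the Perron root of the tilted transition matrix. Since $\log\varrho(a)=va^2/2+O(|a|^3)$, Chernoff's bound applies.

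\medskip\noindent\textbf{(A3)} Take $n$ iid draws from a distribution $\varpi$ on $D$ points. By Stirling's formula, each possible empirical distribution $\omega$ has probability at least $c\,n^{-(D-1)/2}e^{-n\KL(\omega|\varpi)}$, where $c$ depends only on $D$. If all masses of $\varpi$ are at least $c_0>0$, then each has probability at most $Cn^{-(D-1)/2}$, where $C$ depends only on $D$ and $c_0$.

\end{document}
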